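# Training-Conditional Coverage of Full Conformal Prediction with Convex Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction covers a new response with probability $1-\alpha$ on average over training sets. Its coverage given the training set at hand can be far lower. Existing guarantees for this *training-conditional* coverage assume that the learner is stable or has a ridge penalty, and the case of the Lasso has remained open. We prove a guarantee for every convex regularized learner whose loss is strongly convex in its predictions, with no condition on the dimension, the design or the size of the model class. If the test loss is bounded and the training scores do not cluster, the conditional coverage of the unmodified method is within $O_P(n^{-1/3})$ of its target. A Lasso example matches our tail bound up to a constant factor and shows that the condition on clustering cannot be dropped. We then verify that condition for high-dimensional elliptical designs. This proves that the full conformal Lasso has asymptotically exact conditional coverage, as the heuristics and simulations of Gibbs and Candès predicted.

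## 1 INTRODUCTION

A prediction set is usually built once and then used on many test points. Its user therefore cares about coverage conditional on the training data. Split conformal prediction controls this quantity (Vovk, 2012), but withholds part of the data from the learner. Full conformal prediction (Vovk et al., 2005) uses all the data, but Bian and Barber (2023) constructed a learner for which its conditional coverage is nearly zero with probability about $\alpha$. They asked which mild assumptions exclude such behavior.

The general answers so far assume algorithmic stability (Liang and Barber, 2025; Amann, 2025). Stability has to be established learner by learner, typically from strong convexity in the parameters. The Lasso lacks this property and is not uniformly stable (Xu et al., 2012). Gibbs and Candès (2025) proved conditional coverage for ridge-penalized regression with dimension proportional to $n$. For the Lasso they gave heuristic calculations and simulations.

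Full conformal prediction, however, only evaluates a model at the points on which it was fitted. The squared loss is strongly convex in those fitted values, however degenerate it is in the parameters. As a result, one extra observation moves the *whole vector* of residuals by a Euclidean distance that does not grow with $n$. We determine how much conditional coverage this fact provides.

### 1.1 Background

Let $Z_i=(X_i,Y_i)$ be i.i.d., let $D_m=(Z_1,\dots,Z_m)$, and put $N=n+1$. Fix $\alpha\in[1/N,1)$ and define
$$k=\lceil(1-\alpha)N\rceil,\qquad \alpha_n=1-k/N\in(\alpha-1/N,\alpha].$$
Given $D_n$, a test feature $X_N$ and a candidate response $y$, full conformal prediction fits a model to $D_n$ together with $(X_N,y)$ and scores all $N$ points. It keeps $y$ if the test score is at most the $k$-th smallest score. The *$\gamma$-inflated* method adds $\gamma\ge0$ to this threshold.

### 1.2 Our contributions

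**Theorem 1 (Informal).** *Consider a convex regularized learner whose loss is strongly convex in its predictions. Let $M\ge1$ bound the test loss times the squared density of the training scores. Then the conditional coverage misses its target by more than $\epsilon$ with probability $O(M/(n\epsilon^3))$. This order is attained by a Lasso.*

Section 2 states the two halves formally, as Theorem 2 and Proposition 1. For Gaussian data, $M$ is essentially the ratio of test error to training error. Theorem 2 also treats the inflated method, for which finite risk is the only condition needed.

In Section 3 we show that the residuals of a convex-penalized least-squares fit that does not interpolate cannot cluster under elliptical sub-Gaussian designs. This settles the Lasso question for the designs of Gibbs and Candès (2025), without assuming sparsity or a linear model.

### 1.3 Related work

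Liang and Barber (2025, Theorem 3.5) give a one-sided bound for the inflated method under in-sample stability. They note that a bounded density of $Y$ given $X$ is probably not enough to remove the inflation. Amann (2025, Theorem 3.9) proves asymptotic validity without inflation, assuming both a stable score and a bounded conditional density of the test score. Pournaderi and Xiang (2024) obtain dimension-dependent bounds under uniform stability. We assume no stability, give a finite-sample bound for the unmodified method with a matching lower bound, and prove the required anti-concentration for the Lasso. Lei (2019) raised the stability of residuals as a topic for further study.

At a technical level, convexity in the predictions rather than the parameters was exploited by Bengio et al. (2005). Mofakhami et al. (2023) use it to bound how far a risk minimizer over a convex class moves, in the $L^2$ norm of the data distribution, when that distribution changes. Lemma 1 is a version of that argument for empirical distributions, and is also related to the calculations of Bousquet and Elisseeff (2002). Lemma 2 is a second-moment computation in the tradition of Rogers and Wagner (1978). Our lower bound uses the modular-sum device of Bian and Barber (2023); the new step is to realize it with a Lasso. Lemma 3 combines the parametrization of monotone graphs by Minty (1962) with a net argument of the kind used by Rudelson and Vershynin (2016) for eigenvectors.

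## 2 FRAMEWORK AND MAIN RESULTS

Write $f_D$ for the model fitted on $D$, $\ell\ge0$ for the loss and $s$ for the score function. The norm $\|\cdot\|$ is Euclidean.

**Definition 2.1** (*Conditional miscoverage*). Let $S_i=s(f_{D_N}(X_i),Y_i)$ for $i\le N$, with order statistics $S_{(1)}\le\dots\le S_{(N)}$. Define
$$\alpha^\gamma(D_n)=\mathbb P\big(S_N>S_{(k)}+\gamma\mid D_n\big),\qquad \alpha(D_n)=\alpha^0(D_n).$$

**Definition 2.2** (*Test loss*). $L=\ell(f_{D_N}(X_{N+1}),Y_{N+1})$.

**Definition 2.3** (*Score density*). For $\tau\in[1/N,1]$, let $K_\tau$ be the smallest $K\ge0$ such that every closed interval $I$ contains at most $N(K|I|+\tau)$ of the scores $S_1,\dots,S_N$. If no such $K$ exists, both $K_\tau$ and $K_\tau^2L$ are defined to be $\infty$.

### 2.1 Assumptions

**Assumption 1** (A1) [*Convex learner*]. The class $\mathcal F$ is a convex set of functions, the penalty $\Omega:\mathcal F\to\mathbb R$ is convex, and $f_D$ minimizes
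$$\mathcal J_D(f)=\sum_{(x,y)\in D}\ell(f(x),y)+\Omega(f)$$
over $\mathcal F$. Minimizers exist and are selected measurably, without regard to the order of the data. Both $\mathcal F$ and $\Omega$ may depend on $n$, but not on $D$.

This covers the Lasso, the group Lasso, nuclear-norm and total-variation penalties, kernel ridge regression, and convex shape constraints.

**Assumption 2** (A2) [*Strong convexity in the predictions*]. For all $u,v,y$ and $t\in[0,1]$,
$$\ell((1-t)u+tv,y)\le(1-t)\ell(u,y)+t\ell(v,y)-\tfrac{t(1-t)}2\big(s(u,y)-s(v,y)\big)^2 .$$

The squared loss $\frac12\|y-u\|^2$ satisfies (A2) with $s=\|y-u\|$. Cross-entropy satisfies it with $s=1-\operatorname{softmax}(u)_y$. Indeed, its convexity gap is $(1-t)\mathrm{KL}(p_t\|p_0)+t\,\mathrm{KL}(p_t\|p_1)$, where $p_t=\operatorname{softmax}((1-t)u+tv)$, and Pinsker's inequality applies.

**Assumption 3** (A3) [*Spread of the scores*]. The parameters $(M,\tau,\eta)$ satisfy $\mathbb P(K_\tau^2L>M)\le\eta$.

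Assumption (A3) concerns a single fit, and does not compare models trained on different data. The next proposition shows that it cannot be dropped, and identifies the best bound that it can yield.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and let $M_0=16200$. There are $c>0$ and $n_0$, depending only on $\alpha$, with the following property. For all $n\ge n_0$, $\epsilon\in[n^{-1/3},c]$, $\sigma\in(0,1]$ and $\eta>0$, there are a distribution and a Lasso with finitely many features, scored by absolute residuals, such that $L\le M_0$ always, (A3) holds with $(M_0/\sigma^2,1/N,\eta)$, and*
$$\mathbb P\big(\alpha^\gamma(D_n)>\alpha+\epsilon\big)\ge c\min\Big\{1,\frac1{n\sigma^2\epsilon^3}\Big\}\qquad\text{for all }0\le\gamma\le\sigma\epsilon .$$

*Proof.* Put
$$g=\lfloor\epsilon N\rfloor,\quad h=\lceil8\epsilon N\rceil,\quad q=16+\lceil64\sigma^2h^3/N^2\rceil,\quad \mu=1+8h/q .$$
For small $c$ and large $n_0$ we have $1\le k-h$, $k+h\le n$, $8h^2\le N^2$ and $\mu\le h-g$.

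Let $Y\equiv18$. Let $X$ consist of a *position*, uniform on $\{1,\dots,Q\}$, and an independent *label*, uniform on $\mathbb Z_q$. Take $Q\ge N^2\max\{4,1/\eta\}$. Call a set of $N$ covariate values *regular* if their positions are distinct. A sample of size $N$ is regular with probability at least $1-N^2/Q$.

*Target residuals.* In a regular set $D$, the *base rank* of a point is its rank by position. The *window* consists of the points with base rank in $(k-h,k+h]$. A point is *marked* if the labels of the other $N-1$ points sum to zero.

If the window contains at most $\mu$ marked points, move them to the top of the window, preserving the order within the marked points and within the unmarked points. Otherwise change nothing. Let $\pi_D$ be the resulting rank and define
$$u_D(x)=\big(1+\sigma\pi_D(x)/N\big)\mathbf 1\{x\in D\}.$$
Define $u_D^0$ in the same way from the base ranks.

When $m\le\mu$ marked points are moved, each moves by at most $2h$ ranks, and every other window point moves by at most $m\le 2h$. Therefore
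$$\|u_D-u_D^0\|^2\le8\sigma^2\mu h^2/N^2\le2 .$$
Let $D,D'$ be regular with $|D\setminus D'|=j\ge1$. The base ranks of their common points differ by at most $j$, so $\|u_D^0-u_{D'}^0\|^2\le j^2/N+8j\le9j$. Hence
$$\|u_D-u_{D'}\|^2\le(3\sqrt j+2\sqrt2)^2\le36j. \tag{1}$$

*The Lasso.* Take one feature $\varphi_D(x)=(18-u_D(x))\mathbf 1\{x\in D\}$ for each regular $D$. The nonzero values of $u_D$ are the same for every $D$. So neither $\|u_D\|$ nor $\lambda:=\langle u_D,\varphi_D\rangle$ depends on $D$. Use the loss $\frac12(y-u)^2$ and the penalty $\lambda\|\beta\|_1$. By (1),
$$\lambda-\langle u_D,\varphi_{D'}\rangle=18\sum_{x\in D\setminus D'}u_D(x)-\tfrac12\|u_D-u_{D'}\|^2\ge0 .$$
Also $\langle u_D,\varphi_{D'}\rangle\ge0$. These are the optimality conditions for the model $\varphi_D$ on the sample $D$. All Lasso solutions have the same residuals, so the residual vector on $D$ is $u_D$.

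On a regular sample the scores thus form a grid of spacing $\sigma/N$, and $K_{1/N}\le1/\sigma$. On any sample, comparison with $\beta=0$ gives $\lambda\|\beta\|_1\le162N$. Since $\lambda\ge17N$ and $0\le\varphi_D\le17$, every prediction lies in $[-162,162]$. Hence $L\le180^2/2=M_0$, and (A3) holds as claimed.

*Miscoverage.* Let $p_1\le\dots\le p_n$ be the training positions divided by $Q$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, with probability at least $1/2$ they are distinct and $|p_r-r/N|\le\epsilon$ for all $r$. Independently, the training labels sum to zero with probability $1/q$. Fix a training set with both properties, and consider a test point at a new position.

The marked points are exactly those that carry the test label. In particular the test point is marked, so its rank does not decrease. It is miscovered whenever its final rank exceeds $k+g$.

If the test point lies in the window, the other window points are the $2h-1$ training points with training ranks $k-h+1,\dots,k+h-1$. Fewer than $q/4$ labels occur more than $8h/q$ times among them. For any other test label the move takes place, and the final rank exceeds $k+h-\mu\ge k+g$. Consequently,
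$$\alpha^\gamma(D_n)\ge(1-p_{k+g})+\tfrac34(p_{k+g}-p_{k-h})-\frac nQ\ge\alpha_n+\frac{3h-g}{4N}-\epsilon-\frac nQ>\alpha+\epsilon .$$
This occurs with probability at least $1/(2q)$, and $q=O(\max\{1,n\sigma^2\epsilon^3\})$. ∎

### 2.2 Concentration of the conditional coverage

**Theorem 2.** *Suppose that (A1) and (A2) hold, and let $\epsilon>0$.*

*(a) Under (A3), for a universal constant $C$,*
$$\mathbb P\big(|\alpha(D_n)-\alpha_n|>\epsilon\big)\le C\left(\frac M{n\epsilon^3}+\frac{1/n+\tau^2+\eta}{\epsilon^2}\right).$$
*In particular, along any sequence of problems with $K_\tau^2L=o_P(n)$ for each fixed $\tau>0$, we have $\alpha(D_n)\to\alpha$ in probability.*

*(b) Without (A3), for every $\gamma>0$,*
$$\mathbb P\big(\alpha^\gamma(D_n)>\alpha+\epsilon\big)\le\frac{4(\alpha+\mathbb EL/\gamma^2)}{n\epsilon^2}.$$

For $M\ge M_0$, $\tau^2\le1/n$ and $0<\eta\le1/n$, part (a) and Proposition 1 match. Throughout $\epsilon\in[n^{-1/3},c]$, the worst-case failure probability is
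$$\Theta\big(\min\{1,M/(n\epsilon^3)\}\big).$$
For bounded $M$ the worst-case rate is therefore exactly $n^{-1/3}$. Taking $\sigma=n^{-1/2}$ and $\epsilon=c$ in Proposition 1 shows that $o_P(n)$ cannot be weakened to $O_P(n)$ in (a). The same choice shows that the inflation $\gamma\gg n^{-1/2}$ required by (b) is necessary.

*Proof sketch.* Replace the miscoverage indicator by a ramp of width about $\epsilon N$ in the rank of the score. The ramp values of the $N$ points have a fixed sum. Because of this, the variance of the smoothed miscoverage is governed by pairs of points *each of which changes the ramp value of the other* when deleted.

Convexity gives each deletion a budget of $O(N^2M)$ in squared rank displacement. Only $O(\epsilon N)$ points lie near the ramp, and distant points need a large displacement to reach it. The variance is therefore $O(M/(N\epsilon))$, and Chebyshev's inequality gives (a). The full proof is in Section A.1.

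**Remark 1.** Let $(X,Y)$ be jointly centered Gaussian, with any covariance and dimension. Consider linear least squares with any convex penalty, scored by absolute residuals. Rotating the sample in $\mathbb R^N$ preserves its law and rotates the residual vector $r$, so the law of $r$ is rotation invariant. Suppose $r\ne0$ almost surely and put $\hat\sigma^2=\|r\|^2/N$. Writing $r/\|r\|$ as a normalized Gaussian vector, the DKW inequality gives $K_\tau\le2/\hat\sigma$ outside an event of probability $2e^{-N\tau^2/2}+e^{-N/2}$. Conditional coverage thus holds whenever the test loss is $o_P(n)$ times the training error.

## 3 SPREAD OF THE RESIDUALS IN HIGH DIMENSIONS

We now take linear predictors, the loss $\frac12(y-u)^2$, absolute residuals as scores, and a convex penalty $\Omega:\mathbb R^d\to(-\infty,\infty]$. Write $\hat\beta$ for the fit on $D_N$ and $r$ for its residual vector.

**Assumption 4** (A4) [*Elliptical design*]. The dimension satisfies $d=O(n)$, and $X=\xi W$. The entries of $W$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The scale $\xi$ is independent of $W$ and has a fixed law on $(0,1]$. Given $(\xi,W)$, the response has a density bounded by a constant $B$. Finally, $\sup_n\mathbb EY^4<\infty$.

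**Theorem 3.** *Under (A4), $\alpha(D_n)\to\alpha$ in probability in each of the following cases.*

*(a) The penalty is any convex function for which the fits on $n$ and on $n+1$ points have $\sup_n\mathbb E\|\hat\beta\|^4<\infty$, and $N/\|r\|^2=O_P(1)$.*

*(b) The penalty is $\lambda\|\beta\|_1$, with $\lambda\ge\lambda_0\sqrt n$ for some constant $\lambda_0>0$.*

The order $\lambda\asymp\sqrt n$ is the one at which loss and penalty balance in the proportional regime. The constant $\lambda_0$ may be arbitrarily small. The proof is in Section A.2.

**Remark 2.** Gibbs and Candès (2025) use these designs with $Y=X^\top\beta^*+\text{noise}$, where the noise is independent with a bounded density and $\beta^*$ is random. If the noise has four moments and $\|\beta^*\|=O_P(1)$, Theorem 3(b) applies conditionally on $\beta^*$. Miscoverage is bounded, so the conclusion persists after averaging over $\beta^*$.

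## 4 DISCUSSION AND FUTURE WORK

For convex learners, conditional coverage follows from two properties of a single fit: its test loss and the spread of its scores. Under these conditions the worst-case rate is $n^{-1/3}$, slower than the $n^{-1/2}$ of split conformal prediction.

Our lower bound uses exponentially many features, and Theorem 3 gives no rate. We do not know whether the Lasso attains $n^{-1/2}$ under (A4). Gibbs and Candès also discuss quantile regression, which we do not cover because the pinball loss fails (A2). Penalties tuned on the data are likewise outside (A1).

## 5 SOCIETAL IMPACT

This work analyzes an existing method. Its guarantees average over test points from the training distribution. They do not imply coverage for a particular person or subgroup, or after a distribution shift.

# Supplementary Materials

## A PROOF OF THEOREMS

### A.1 Proof of Theorem 2

We work with $N+1$ i.i.d. points. Let $T_i$ be the score of point $i$ under the fit on all of them. Let $D^{-j}$ omit point $j$. Under the fit on $D^{-j}$, let $S_i^{-j}$ be the score of point $i\ne j$, and let $L_j$ be the loss at point $j$.

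**Lemma 1.** *For every $j$, $\ \sum_{i\ne j}(S_i^{-j}-T_i)^2\le2L_j$.*

*Proof.* Write $\mathcal J=\mathcal J_{D^{-j}}$, $f=f_{D^{-j}}$ and $f'=f_{D_{N+1}}$. By (A1) and (A2),
$$\mathcal J(f)\le\mathcal J((1-t)f+tf')\le(1-t)\mathcal J(f)+t\mathcal J(f')-\tfrac{t(1-t)}2\sum_{i\ne j}(S_i^{-j}-T_i)^2 .$$
Rearranging, dividing by $t$ and letting $t\downarrow0$ bounds the sum by $2(\mathcal J(f')-\mathcal J(f))$. Since $\ell\ge0$,
$$\mathcal J(f')\le\mathcal J_{D_{N+1}}(f')\le\mathcal J_{D_{N+1}}(f)=\mathcal J(f)+L_j .\qquad∎$$

**Lemma 2.** *Suppose that a permutation-equivariant rule assigns weights $w_1,\dots,w_N\in[0,1]$ to every sample of size $N$, with a constant sum $m$. Let $G=\mathbb E[w_N(D_N)\mid D_n]$, and let $w_{ij}$ be the weight of point $i$ in $D^{-j}$. For any random $a\in[0,1]^{N+1}$, put $\Delta_{ij}=w_{ij}-a_i$. Then $\mathbb EG=m/N$ and*
$$\operatorname{Var}G\le\frac{m+\frac14+\mathbb E\sum_{i\ne j}\Delta_{ij}\Delta_{ji}}{N(N+1)} .$$

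*Proof.* Exchangeability gives the mean. Given $D_n$, the points $Z_N$ and $Z_{N+1}$ are independent test points. Hence
$$\mathbb EG^2=\mathbb E[w_{N,N+1}w_{N+1,N}]=\frac{\mathbb E\sum_{i\ne j}w_{ij}w_{ji}}{N(N+1)} .$$
Let $\bar a=\sum_ia_i$. Since $\sum_{i:\,i\ne j}w_{ij}=m$ for each $j$,
$$\sum_{i\ne j}\Delta_{ij}\Delta_{ji}=\sum_{i\ne j}w_{ij}w_{ji}-2m\bar a+\bar a^2-\sum_ia_i^2 .$$
Using $\sum_ia_i^2\le\bar a$, we obtain
$$\sum_{i\ne j}w_{ij}w_{ji}-\sum_{i\ne j}\Delta_{ij}\Delta_{ji}\le m^2+\bar a-(\bar a-m)^2\le m^2+m+\tfrac14 .$$
The claim follows because $m^2/(N(N+1))\le(\mathbb EG)^2$. ∎

Below, $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

#### A.1.1 Part (a)

We may assume $8\tau\le\epsilon\le1$, since otherwise the claim is trivial for $C\ge64$. Put $h=\lfloor\epsilon N/4\rfloor$, so that $h\ge\epsilon N/8\ge\tau N\ge1$.

Attach independent uniform variables to the points and use them to break ties in ranks. We apply Lemma 2 to these augmented points. Averaging out the auxiliary variables can only reduce the variance.

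For an integer $r_0$, let $\psi(r)=\operatorname{clip}((r-r_0)/h)$, and give each point the weight $\psi(\text{rank of its score})$. These weights have a constant sum. We claim that
$$\operatorname{Var}G\le\frac1N+162\tau^2+\frac{224M}h+2\eta. \tag{2}$$

*Rank displacements.* Let $R_i$ be the rank of $T_i$ among all $N+1$ scores, and let $R_{ij}$ be the rank of $S_i^{-j}$ in $S^{-j}$. Let $K_j$ be the score density of $S^{-j}$. Call $j$ *good* if $K_j^2L_j\le M$. By (A3), each index is good with probability at least $1-\eta$.

Fix a good $j$. Let $R_i'$ be the rank of $T_i$ in $(T_l)_{l\ne j}$, so that $|R_i'-R_i|\le1$. Let $\bar S$ and $\bar T$ be the sorted versions of $S^{-j}$ and $(T_l)_{l\ne j}$. Definition 2.3 gives
$$|p-p'|+1\le NK_j|\bar S_p-\bar S_{p'}|+\tau N\qquad\text{for all }p,p' .$$
Set $e_{ij}=NK_j|\bar S_{R_{ij}}-\bar S_{R_i'}|$. Since $\bar S_{R_{ij}}=S_i^{-j}$ and $\bar T_{R_i'}=T_i$,
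$$e_{ij}\le NK_j\big(|S_i^{-j}-T_i|+|\bar T_{R_i'}-\bar S_{R_i'}|\big).$$
Sorting does not increase Euclidean distance. Lemma 1 therefore yields
$$|R_{ij}-R_i|\le\tau N+e_{ij},\qquad\sum_{i:\,i\ne j}e_{ij}^2\le8N^2K_j^2L_j\le8N^2M. \tag{3}$$

*Counting pairs.* Take $a_i=\psi(R_i)$ in Lemma 2, so that $|\Delta_{ij}|\le1$. Put $d_i=|R_i-r_0|$. Each value of $d_i$ occurs at most twice, and at most $9h$ indices have $d_i\le4h$. We split the ordered pairs $(i,j)$ into three groups.

1. *At least one index is not good.* These pairs contribute at most $2N(N+1)\eta$ in expectation.

2. *Both are good and $d_i,d_j\le4h$.* By (3), $|\Delta_{ij}|\le(\tau N+e_{ij})/h$. Using $|\Delta_{ij}\Delta_{ji}|\le(\Delta_{ij}^2+\Delta_{ji}^2)/2$, the contribution is at most
$$\frac{2(9h)^2\tau^2N^2+2\cdot9h\cdot8N^2M}{h^2}=162\tau^2N^2+\frac{144N^2M}h .$$

3. *Both are good and $\max\{d_i,d_j\}>4h$.* At the cost of a factor of two, assume $d_i\ge d_j$. If $\Delta_{ij}\ne0$, then $|R_{ij}-R_i|\ge d_i-h$, so (3) gives $e_{ij}\ge d_i-2h\ge d_i/2$. Thus
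$$|\Delta_{ij}\Delta_{ji}|\le\frac{4e_{ij}^2}{\max\{d_j,4h\}^2}.$$
Moreover, $\sum_j\max\{d_j,4h\}^{-2}\le\frac9{16h}+\frac2{4h}\le\frac5{4h}$. Summing over $i$ by (3), and then over $j$, bounds the contribution by $2\cdot4\cdot8N^2M\cdot\frac5{4h}=80N^2M/h$.

Lemma 2 now gives (2).

*Removing the smoothing.* Let $G^+$ correspond to $r_0=k-h$. A miscovered point has rank above $k$, and hence weight one. So $\alpha(D_n)\le G^+$, while $\mathbb EG^+\le\alpha_n+\epsilon/4$.

Let $G^-$ correspond to $r_0=k+h$, so that $\mathbb EG^-\ge\alpha_n-\epsilon/2$. When $K_\tau<\infty$, at most $\tau N\le h$ scores share a value, and a rank above $k+h$ implies a score above $S_{(k)}$. Hence
$$\alpha(D_n)\ge G^--\mathbb P(K_\tau=\infty\mid D_n),$$
where the subtracted term has mean at most $\eta$. The inequalities of Chebyshev and Markov give
$$\mathbb P(|\alpha(D_n)-\alpha_n|>\epsilon)\le\frac{16(\operatorname{Var}G^++\operatorname{Var}G^-)}{\epsilon^2}+\frac{4\eta}\epsilon .$$
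Substituting (2) and $h\ge\epsilon N/8$ proves the bound.

For the asymptotic statement, fix $\tau$ and choose $M=o(n)$ with $\eta\to0$. The limit superior of the bound is $C\tau^2/\epsilon^2$, and $\tau$ is arbitrary. ∎

#### A.1.2 Part (b)

Let $m=N-k\ge1$. In dimension $N$ or $N+1$, let $\Pi$ be the Euclidean projection onto the vectors with entries in $[0,1]$ and sum $m$. By the optimality conditions, $\Pi(v)_i=\operatorname{clip}(v_i-t)$ for some $t$. Use the weights $w=\Pi(S/\gamma)$.

If $S_N>S_{(k)}+\gamma$, then $w_N=1$. This is immediate when $t\le S_{(k)}/\gamma$. Otherwise only scores above $S_{(k)}$ can have positive weight. There are at most $m$ of them, so they all have weight one. Thus $\alpha^\gamma(D_n)\le G$, and $\mathbb EG=\alpha_n\le\alpha$.

Take $a=\Pi(T/\gamma)$. Fix $j$ and let $b=\Pi((T_i)_{i\ne j}/\gamma)$. The vectors $b$ and $(a_i)_{i\ne j}$ clip the same values at two thresholds. Their difference therefore has entries of one sign, which sum to $a_j$, so its norm is at most $a_j$. Projections are nonexpansive, so Lemma 1 gives $\|(w_{ij})_{i\ne j}-b\|\le\sqrt{2L_j}/\gamma$. It follows that
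$$\sum_{i\ne j}\Delta_{ij}\Delta_{ji}\le\sum_{i\ne j}\Delta_{ij}^2\le\frac4{\gamma^2}\sum_jL_j+2m .$$
Lemma 2 and $3m+\frac14\le4\alpha N$ give $\operatorname{Var}G\le4(\alpha+\mathbb EL/\gamma^2)/N$. Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Theorem 3

Write $\mathbf X=\Xi\mathbf W$ for the $N\times d$ design, where $\Xi=\operatorname{diag}(\xi_i)$, and write $y$ for the response vector. For $A\ge1$, let $\mathcal E_A$ be the event that
$$\max\{\|\mathbf W\|_{\rm op},\|\hat\beta\|_1,\|r\|\}\le A\sqrt N,\qquad\|\Xi r\|\ge\sqrt N/A,\qquad\|r\|_\infty\le N^{1/3}.$$
Given the design, the responses are independent with densities at most $B$. Hence, for any index set $I$ and any vector $z$ determined by the design,
$$\mathbb E\big[e^{-\|y_I-z\|^2/t^2}\mid\Xi,\mathbf W\big]\le(\sqrt\pi Bt)^{|I|}. \tag{4}$$

**Lemma 3.** *Assume (A4), and fix $A\ge1$ and $\tau\in(0,1)$. There is $t>0$ such that, for any sequence of convex penalties,*
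$$\mathbb P\big(\mathcal E_A\text{ holds and some interval of length }t\text{ contains at least }\tau N\text{ of the }|r_i|\big)\to0 .$$

*Proof.* The optimality conditions are the $N+d$ equations
$$y=\mathbf X\hat\beta+r,\qquad\mathbf X^\top r=\hat v,\qquad\text{where }\hat v\in\partial\Omega(\hat\beta).$$
We show that clustering leaves only about $d+(1-\tau)N$ degrees of freedom with which to satisfy them. Condition on $\Xi$ and let $t\le1$. Constants $C$ may depend on $A$, $\tau$ and (A4), but not on $t$, $N$, $\Xi$ or $\Omega$.

*A volume bound.* In $\mathbb R^m$, an $\ell_1$ ball of radius $\rho$ has volume at most $(2e\rho/m)^m$. A Euclidean ball of radius $t/2$ contains a cube of side $t/\sqrt m$. Comparing volumes, a $t$-separated subset of the $\ell_1$ ball has at most $\big(2e(\rho/\sqrt m+1)/t\big)^m$ points. Since $(N/m)^m\le e^N$, this is at most $C^Nt^{-m}$ when $m=O(N)$ and $\rho=O(\sqrt N)$.

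*A net for the subdifferential.* Let
$$\Gamma=\{(b,v):v\in\partial\Omega(b),\ \|b\|_1\le A\sqrt N,\ \|v\|\le A^2N\}.$$
Monotonicity of $\partial\Omega$ gives, on $\Gamma$,
$$\|b-b'\|^2+\|v-v'\|^2/N^2\le\|(b+v/N)-(b'+v'/N)\|^2 .$$
The vectors $b+v/N$ lie in an $\ell_1$ ball of radius $C\sqrt N$ in $\mathbb R^d$. So $\Gamma$ has a subset of size at most $C^Nt^{-d}$ that approximates every point of $\Gamma$ within $t$ in $b$ and within $tN$ in $v$.

*A net for clustered residuals.* Let $\mathcal U$ be the set of $u\in\mathbb R^N$ that satisfy the three conditions placed on $r$ in $\mathcal E_A$ and have at least $\tau N$ absolute values in an interval of length $t$.

There are at most $4^N$ choices of $\lceil\tau N\rceil$ clustered coordinates and their signs. Since $\|u\|\le A\sqrt N$, their absolute values lie within $2t$ of a common multiple of $t$ in $[0,A/\sqrt\tau]$. This gives at most $C/t$ further choices. Apply the volume bound to the remaining coordinates of $u/\sqrt N$. This covers $\mathcal U$ by at most $C^Nt^{-(1-\tau)N-1}$ balls of radius $3t\sqrt N$. Picking one point of $\mathcal U$ from each ball that meets it gives a $6t\sqrt N$-net contained in $\mathcal U$.

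*The union bound.* On the event in the lemma, $(\hat\beta,\hat v)\in\Gamma$ and $r\in\mathcal U$. Some net points $(b,v)$ and $u$ therefore satisfy
$$\|y-\mathbf Xb-u\|\le(A+6)t\sqrt N,\qquad\|\mathbf X^\top u-v\|\le(6A+1)tN. \tag{5}$$
For fixed net points, Markov's inequality and (4) bound the probability of (5) by
$$C^N\,\mathbb E\Big[e^{-\|y-\mathbf Xb-u\|^2/t^2}\,e^{-\|\mathbf X^\top u-v\|^2/(t^2N)}\Big]\le C^Nt^N\,\mathbb Ee^{-\|\mathbf X^\top u-v\|^2/(t^2N)} .$$

The $d$ coordinates of $\mathbf X^\top u/\sqrt N=\mathbf W^\top\Xi u/\sqrt N$ are independent, and each has variance at least $A^{-2}$. By the Berry–Esseen theorem, each is within Kolmogorov distance $C\|u\|_\infty/\|\Xi u\|\le CN^{-1/6}$ of a Gaussian with the same variance. The function $x\mapsto e^{-(x-x_0)^2/t^2}$ has integral $\sqrt\pi\,t$ and total variation $2$. Each coordinate therefore contributes a factor of at most $At/\sqrt2+CN^{-1/6}$, which is at most $At$ for large $N$.

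Thus (5) has probability at most $C^Nt^{N+d}$. Summing over the two nets gives at most $C^Nt^{\tau N-1}$. This tends to zero once $Ct^\tau<1$. ∎

If no interval of length $t$ contains $\tau N$ scores, then covering longer intervals by short ones gives $K_\tau\le\tau/t$. By Lemma 3 and Theorem 2(a), it therefore suffices to prove
$$\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb P(\mathcal E_A)=1\qquad\text{and}\qquad L=o_P(n). \tag{6}$$

Two facts are common to both parts. First, $\|\mathbf W\|_{\rm op}=O_P(\sqrt N+\sqrt d)=O_P(\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5). Second, let $\hat\beta^{-i}$ minimize the objective $\mathcal J_{-i}$ of $D_N$ without point $i$, and put $\tilde r_i=Y_i-X_i^\top\hat\beta^{-i}$. Then $|r_i|\le|\tilde r_i|$, because
$$\mathcal J_{-i}(\hat\beta^{-i})+\tfrac12r_i^2\le\mathcal J_{-i}(\hat\beta)+\tfrac12r_i^2\le\mathcal J_{-i}(\hat\beta^{-i})+\tfrac12\tilde r_i^2 .$$

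#### A.2.1 Part (a)

The vector $X_i$ is sub-Gaussian and independent of $\hat\beta^{-i}$, so $\mathbb Er_i^4\le\mathbb E\tilde r_i^4=O(1)$. In the same way $L=O_P(1)$. It follows that $\sum_ir_i^4=O_P(N)$, and hence $\|r\|=O_P(\sqrt N)$ and $\|r\|_\infty=O_P(N^{1/4})$. Also $\|\hat\beta\|_1\le\sqrt d\,\|\hat\beta\|=O_P(\sqrt N)$.

For any $a>0$, the Cauchy–Schwarz inequality gives
$$\|\Xi r\|^2\ge a^2\Big(\|r\|^2-\Big(\#\{i:\xi_i<a\}\sum_ir_i^4\Big)^{1/2}\Big).$$
Since $\mathbb P(\xi<a)\to0$ as $a\downarrow0$ and $N/\|r\|^2=O_P(1)$, we obtain $N/\|\Xi r\|^2=O_P(1)$. This proves (6). ∎

#### A.2.2 Part (b)

*Upper bounds.* Let $\beta$ be any of $\hat\beta,\hat\beta^{-1},\dots,\hat\beta^{-N}$. Comparison with the zero vector shows that $\lambda\|\beta\|_1\le\|y\|^2/2$ and that the training residual of $\beta$ has norm at most $\|y\|$. Its fitted values therefore have norm at most $2\|y\|$. As $\|y\|^2=O_P(N)$, we get $\|r\|=O_P(\sqrt N)$ and, uniformly over these fits, $\|\beta\|_1=O_P(\sqrt N)$.

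By Bernstein's inequality and a union bound, the largest absolute entry of $\mathbf X^\top\mathbf X/N-\mathbb E[\xi^2]I_d$ is $O_P(\sqrt{\log N/N})$. This remains true, uniformly, after deleting any one row, because $\max_{i,j}\mathbf X_{ij}^2=O_P(\log N)$. Uniformly over the fits,
$$\mathbb E[\xi^2]\,\|\beta\|^2\le\frac{4\|y\|^2}N+O_P\big(\sqrt{\log N/N}\big)\|\beta\|_1^2=O_P\big(\sqrt{N\log N}\big).$$
Hence $L=O_P(\sqrt{N\log N})=o_P(n)$.

Independence and sub-Gaussianity give $\max_i|X_i^\top\hat\beta^{-i}|=O_P(\sqrt{\log N})\max_i\|\hat\beta^{-i}\|$. The fourth-moment condition gives $\max_i|Y_i|=O_P(N^{1/4})$. Thus $\|r\|_\infty\le\max_i|\tilde r_i|=o_P(N^{1/3})$.

*The lower bound on $\|\Xi r\|$.* Suppose first that $\hat\beta$ has at least $N/4$ nonzero entries. The corresponding entries of $\mathbf X^\top r$ equal $\pm\lambda$, so
$$\lambda\sqrt N/2\le\|\mathbf X^\top r\|\le\|\mathbf W\|_{\rm op}\|\Xi r\| .$$
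This is a lower bound of order $\sqrt N$ in probability.

Suppose instead that it has fewer. Choose $a>0$ with $\mathbb P(\xi\ge a)>1/2$ and let $I=\{i:\xi_i\ge a\}$. Then $|I|\ge N/2$ with probability tending to one. We have $\|\Xi r\|\ge a\operatorname{dist}(y_I,V)$, where $V$ is the span of the active columns restricted to $I$. Given the design, $V$ is one of at most $2^d$ subspaces of dimension at most $N/4$.

If $\|y\|\le A\sqrt N$ and $\operatorname{dist}(y_I,V)\le t\sqrt N$, then $y_I$ lies within $2t\sqrt N$ of one of $(3A/t)^{N/4}$ net points in $V$. For small $t$, Markov's inequality, (4) and a union bound show that this has probability at most
$$2^d(3A/t)^{N/4}e^{4N}(\sqrt\pi Bt)^{N/2}\le C^Nt^{N/4}.$$
This tends to zero for a sufficiently small fixed $t$. Combining the two cases gives $N/\|\Xi r\|^2=O_P(1)$, which completes the proof of (6). ∎
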